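# Asymptotic Stabilization of Max-Product Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— The stabilization theory of fuzzy discrete event systems was developed for max-min automata, which reach finitely many fuzzy states. In the original max-product model there may be infinitely many, and the possibility of an illegal state may tend to zero without ever vanishing. We ask whether such a system can be controlled so that all limit points of all trajectories lie in a prescribed target. The system is fully observed, and real enabling degrees act by multiplication. We first show that state feedback and event feedback are equally powerful for this purpose, for every $G_\delta$ target. We then prove that the problem is decidable, and EXPTIME-complete, when the data are rational and the target is the difference of two finite unions of closed boxes. A computable supervisor can be constructed whenever a solution exists, and so can a computable state feedback when the target is a finite union of closed boxes. If the target is a hyperplane, the problem is undecidable.

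## I. INTRODUCTION

A discrete event system (DES) is stabilized by steering it into a set of legal states and keeping it there. For finite automata this problem is well understood [6], [7]. In applications such as treatment planning, however, the state is known only vaguely. Lin and Ying [2] therefore introduced fuzzy DESs, in which a state is a vector of possibility degrees and an event is a matrix acting by max-product composition. Event feedback for fuzzy DESs was developed in [3], [4], and state feedback in [1], [5].

Cao, Ying, and Chen [1] allowed a controller to enable each event to a degree that depends on the current fuzzy state. They characterized stabilizability, and observed that state-based and event-based control are not equivalent in general. Their theory uses max-min composition, under which the open-loop system is finite.

The max-product model is harder for two reasons. First, grades decay geometrically, so a target may be approached but never reached. Second, logarithms turn the model into a min-plus automaton, for which even equivalence is undecidable [8]. Rounding small grades does not remove the difficulty, because a system may be able to meet every fixed tolerance and still be unable to converge. To our knowledge, no decision procedure for convergence under feedback has been given for this model.

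This paper provides one. We prove the following for fully observed max-product systems in which enabling degrees act by multiplication.

- For every $G_\delta$ target, a stabilizing state feedback exists if and only if a stabilizing event feedback exists (Theorem 1).
- For rational data and targets $A\setminus B$, where $A$ and $B$ are finite unions of closed boxes, existence is EXPTIME-complete (Theorem 3). One such requirement is that the possibilities of illegal states tend to zero while those of desirable states stay bounded away from zero.
- If in addition $B=\emptyset$, a computable stabilizing state feedback can be constructed whenever one exists (Theorem 4).

The main step is to solve a game in which some min-plus costs must tend to infinity while others stay bounded (Theorem 2). The closest earlier work is in automata theory. Conditions of this kind are decidable when there is no opponent [9], [10], and games with boundedness conditions are solved in [11], [12]. Bojańczyk [11] also notes a decidable divergence condition for counters that take maxima over paths. He conjectures that his logic remains decidable when extended by the quantifier of [9], which corresponds to divergence of min-plus costs. We solve a class of games of this kind, not the conjecture itself.

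We borrow three techniques. Letting a player announce cheap runs, and bounding their cost by pumping a finite-memory strategy, comes from Bojańczyk [13], following Colcombet and Löding [14]. There a single bound is sought. Here all bounds must be handled in one play, and the new ingredient is the moving threshold of Lemma 3. We remove memory by ordinal signatures, as in [15], [16]. Our treatment of real degrees resembles the regions of timed automata [17].

Sections II and III give the model and the problem. Section IV compares the two kinds of feedback. Section V solves the games, Section VI applies them, and Section VII constructs state feedback. Section VIII concludes. All proofs are in Appendix I.

## II. BACKGROUND IN FUZZY DISCRETE EVENT SYSTEMS

### A. Max-Product Automata

The crisp states are $1,\dots,n$. A *fuzzy state* is a nonzero vector $q\in[0,1]^n$. A *fuzzy event* is an $n\times n$ matrix $a$ over $[0,1]$, acting by
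$$(q\odot a)(j)=\max_i q(i)\,a(i,j).$$
A fuzzy DES $G$ consists of a finite event set $E$, an initial fuzzy state $q_0$, and an *uncontrollable degree* $u(a)\in[0,1]$ for each $a\in E$. In algorithmic statements all data are rational and written in binary. Distances are taken in the maximum norm, with $\operatorname{dist}(q,\emptyset)=\infty$.

### B. Feedback Control

A *control pattern* is a map $\gamma:E\to[0,1]$ with $\gamma(a)\ge u(a)$ for all $a$. Under $\gamma$, event $a$ leads from $q$ to $\gamma(a)\,(q\odot a)$. The event is *enabled* if this vector is nonzero. In [1] the successor is $\gamma(a)\wedge(q\circ a)$, where $\circ$ is max-min composition. We have replaced the minimum by the product in both places.

A *supervisor* assigns a pattern to each event string. A *fuzzy state feedback controller* (FSFC) assigns a pattern to each fuzzy state, and is thus a special supervisor. A *trajectory* $q_0,q_1,\dots$ is obtained by repeatedly executing an arbitrary enabled event. If no event is enabled, the system stops, and we extend the trajectory by *idle steps* that repeat its last state.

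Along a trajectory with events $a_1,a_2,\dots$ we have
$$q_t=\lambda_t y_t,\qquad y_t=q_0\odot a_1\odot\cdots\odot a_t. \tag{1}$$
The *level* $\lambda_t\in(0,1]$ is the product of the degrees used so far, and is nonincreasing.

Put $w(1)=0$, $w(0)=\infty$, and $w(p)=1$ for $0<p<1$. Define *costs* by $x_0(i)=w(q_0(i))$ and
$$x_t(j)=\min_i\big(x_{t-1}(i)+w(a_t(i,j))\big).$$
Choose $0<p_-\le p_+<1$ so that all entries of $q_0$ and of the events, other than 0 and 1, lie in $[p_-,p_+]$. Then
$$p_-^{\,x_t(i)}\le y_t(i)\le p_+^{\,x_t(i)}. \tag{2}$$
Moreover, for each $\varepsilon>0$, only finitely many products of entries exceed $\varepsilon$.

## III. ASYMPTOTIC STABILIZABILITY

*Definition 1:* A supervisor or FSFC *stabilizes $G$ to* $N\subseteq[0,1]^n$ if every limit point of every trajectory belongs to $N$.

For a finite closed loop, this says that every trajectory eventually stays in $N$. Unlike the attractors of [1], the definition imposes no common bound on the settling time.

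*Definition 2:* A *box* is a set $\prod_i[l_i,r_i]\subseteq[0,1]^n$ with rational endpoints $l_i\le r_i$. A *box target* is a set $N=A\setminus B$, where $A$ and $B$ are finite unions of boxes, given as lists.

By compactness, a trajectory has all its limit points in $A\setminus B$ if and only if
$$\operatorname{dist}(q_t,A)\to0\quad\text{and}\quad\liminf_t\operatorname{dist}(q_t,B)>0. \tag{3}$$

*Example 1:* Let $q_0=[1,1,0,1]$, $u(a)=u(b)=0$, and
$$a=\begin{bmatrix}1&0&0&0\\0&\frac12&0&0\\0&0&0&0\\0&0&0&1\end{bmatrix},\qquad b=\begin{bmatrix}1&1&0&0\\0&0&1&0\\0&0&0&0\\0&0&0&\frac12\end{bmatrix}.$$
Read the coordinates as viability, drug load, toxicity, and disease. A rest $a$ halves the load. A dose $b$ halves the possibility of disease, turns the remaining load into toxicity, and renews the load. Take $N=\{1\}\times[0,1]\times\{0\}\times\{0\}$.

A trajectory converges to $N$ exactly when its level stays 1, it contains infinitely many doses, and the number of rests between consecutive doses tends to infinity. The FSFC that enables only $b$ when $q(2)\le q(4)$, and only $a$ otherwise, achieves this by generating $b\,ab\,a^2b\,a^3b\cdots$.

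No finite-state supervisor succeeds, since it admits a finite or ultimately periodic event sequence. Nor can convergence be exponential, since a convergent trajectory has $o(t)$ doses by time $t$.

## IV. RELATIONSHIP BETWEEN EVENT-BASED CONTROL AND STATE-BASED CONTROL

In Example 1, the fuzzy state happens to contain the unbounded memory that control requires. We now show that the state always contains enough information. The tool is the following ranking lemma.

*Lemma 1:* Let $T$ be a rooted tree whose nodes carry states, and let $\mathcal F$ be a countable family of sets of states. Suppose that every infinite branch eventually stays in some member of $\mathcal F$. Then there is an ordinal-valued map $\rho$ on $T$ such that:

1) $\rho(\tau')\le\rho(\tau)$ whenever $\tau'$ is a child of $\tau$;
2) if $\rho^{-1}(\xi)$ has more than one node, then all its states lie in one member of $\mathcal F$.

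*Proof:* See Appendix I. ∎

A $G_\delta$ set is a countable intersection of open sets. Closed sets, open sets, and box targets are examples.

*Theorem 1:* Let $N\subseteq[0,1]^n$ be a $G_\delta$ set. Some FSFC stabilizes $G$ to $N$ if and only if some supervisor does. The same holds for the max-min closed loop of [1].

*Proof:* See Appendix I. ∎

For such targets we may therefore call $G$ *stabilizable* without naming the kind of feedback.

*Remark 1:* Theorem 1 fails if liveness is also required. Delete the fourth coordinate in Example 1 and require infinitely many doses. A supervisor still succeeds. However, every successful trajectory returns to $[1,\frac12,0]$ after each occurrence of $ba$. Under an FSFC it would therefore contain a repeatable cycle through a state of positive toxicity.

## V. LIMIT GAMES

By (2), a grade $y_t(i)$ tends to zero exactly when its cost tends to infinity. This section treats the resulting games on costs.

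A *limit game* $\mathcal G$ of dimension $n$ is played on a finite directed graph without dead ends, in which parallel edges are allowed. Each vertex belongs to the *controller* or to the *plant*, and its owner chooses the next edge. Each edge $e$ carries a matrix $M_e\in\{0,1,\infty\}^{n\times n}$. Starting from a vertex $v_0$ and a vector $x_0\in(\mathbb N\cup\{\infty\})^n$, a play $e_1e_2\cdots$ determines vertices $v_t$ and
$$x_t(j)=\min_i\big(x_{t-1}(i)+M_{e_t}(i,j)\big),\qquad S_k(t)=\{i:x_t(i)\le k\}.$$

A *test* $\mathcal U$ assigns to each vertex $v$ a family $\mathcal U(v)$ of sets of coordinates that is closed under supersets. We use two properties of plays:

- $\operatorname{Rec}(\mathcal U)$: for some $k\in\mathbb N$, $S_k(t)\in\mathcal U(v_t)$ for infinitely many $t$.
- $\operatorname{Per}(\mathcal U)$: for some $k\in\mathbb N$, $S_k(t)\in\mathcal U(v_t)$ for all but finitely many $t$.

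The game has two tests $\mathcal U,\mathcal V$, given by tables. The controller wins a play if $\operatorname{Per}(\mathcal V)$ holds and $\operatorname{Rec}(\mathcal U)$ fails. Otherwise the plant wins.

It is not enough to solve the game for each $k$ separately. Suppose that two costs must diverge, and that the first can be raised only by a move that momentarily resets the second. Then both can eventually be kept above any given $k$, but they cannot both diverge.

### A. The Announcement Game

The *run graph* of a play has a node $(t,i)$ in *layer* $t$ whenever $x_t(i)<\infty$. The cost of this node is $x_t(i)$. There is an arc from a node $(t-1,i)$ to $(t,j)$, of weight $M_{e_t}(i,j)$, whenever this weight is finite.

In the *announcement game*, after $e_t$ is chosen, first the controller and then the plant announces a set of arcs entering layer $t$. Let $H$ and $H'$ be the sets of all arcs announced by the controller and by the plant, respectively. A set of arcs is *honest* if it contains no infinite path of infinite total weight, starting in any layer.

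For $s\le t$, let $Z_s^H(t)$ be the set of $j$ such that an $H$-path, possibly empty, leads from layer $s$ to $(t,j)$. Define $\operatorname{Rec}^H$ and $\operatorname{Per}^H$ like $\operatorname{Rec}$ and $\operatorname{Per}$, with "some $s$" and $Z_s^H(t)$ in place of "some $k$" and $S_k(t)$.

The controller wins the announcement game if $H$ is honest and at least one of the following holds:

- $H'$ is not honest;
- $\operatorname{Per}^H(\mathcal V)$ holds and $\operatorname{Rec}^{H'}(\mathcal U)$ fails.

*Lemma 2:* One player has a finite-memory winning strategy in the announcement game. The winner and the strategy can be computed in time $(|\mathcal G|\,2^{n^2})^{O(n)}$.

*Proof:* See Appendix I. ∎

### B. Threshold Announcements

Give each node $(t,j)$ with $t\ge1$ a *parent* $(t-1,i)$, where $i$ is the least index attaining the minimum that defines $x_t(j)$. The parent arcs form a forest, and along each of them the cost increases by exactly the weight.

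For a sequence $h(1),h(2),\dots$ of natural numbers, let $H[h]$ consist of the parent arcs into the nodes $(t,j)$ with $x_t(j)<h(t)$. If $h$ is bounded, then $H[h]$ is honest. Following parents backwards shows that
$$\text{if }h(t)>k\text{ for all }t>s,\text{ then }S_k(t)\subseteq Z_s^{H[h]}(t)\text{ for all }t\ge s. \tag{4}$$

To cover every $k$, the threshold must tend to infinity. To be honest, it must also cut every branch of unbounded cost infinitely often, however slowly that cost grows. Both can be achieved without knowing the future.

*Lemma 3:* There is a computable rule that determines $h(t)$ from $e_1\cdots e_t$ so that, in every play, $h(t)\to\infty$ and $H[h]$ is honest.

*Proof:* See Appendix I. ∎

*Lemma 4:* Consider a play of the announcement game.

1) If it follows a finite-memory winning strategy of the controller, then the weights of its $H$-paths are bounded.
2) If it follows a finite-memory winning strategy of the plant, and $H=H[h]$ with $h$ bounded, then the weights of its $H'$-paths are bounded.

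*Proof:* See Appendix I. ∎

*Theorem 2:* The winner of the announcement game has a computable winning strategy in the limit game. Hence limit games are determined and can be solved in time $(|\mathcal G|\,2^{n^2})^{O(n)}$.

*Proof:* See Appendix I. ∎

## VI. DECIDING STABILIZABILITY

Fix a rational system $G$ and a box target $A\setminus B$. We build a limit game that records the large grades exactly, the level up to a region, and the small grades through their costs.

### A. Truncation and Regions

Let $\Theta\subseteq[0,1]$ be a finite set of rationals containing 0, 1, and all endpoints of the boxes. Let $\theta$ be half of its least positive element. The *truncation* $\hat y$ of a vector $y$ replaces each coordinate in $(0,\theta)$ by $\theta$. The vectors $y\odot a$ and $\hat y\odot a$ have the same truncation.

Let $D$ be the set of all numbers at least $\theta$ that are products of entries of $q_0$, entries of events, and numbers $u(a)$. The empty product is included. Put
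$$C=\{e/d: e\in\Theta,\ d\in D,\ 0<e\le d\}.$$
Both sets are finite, and $1\in C$. A *region* is a point of $C$ or a connected component of $(0,1]\setminus C$.

Let $\kappa$ be the largest of $\frac12$ and the numbers $u(a)<1$. A step from level $\lambda$ to level $\lambda'$ is *approaching* if both lie in one open region $(c,c')$ and
$$\lfloor\log_\kappa(\lambda'-c)\rfloor>\lfloor\log_\kappa(\lambda-c)\rfloor.$$
The *type* of a step records the region of $\lambda'$ and whether the step is approaching. A type is *available* for $a$ at $\lambda$ if some positive $\lambda'\in[u(a)\lambda,\lambda]$ realizes it.

*Lemma 5:*

1) For $e\in\Theta$ and $\lambda\in(0,1]$, the sign of $\lambda y_t(i)-e$ depends only on $\hat y_t(i)$ and the region of $\lambda$.
2) The types available for $a$ at $\lambda$ depend only on $a$ and the region of $\lambda$. For rational $\lambda$, a rational realization of each can be computed.

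*Proof:* See Appendix I. ∎

### B. The Game of a Fuzzy DES

The controller's vertices are the pairs $(\hat y,I)$, where $\hat y\in(D\cup\{0,\theta\})^n$ and $I$ is a region. The initial vertex is $(\hat q_0,\{1\})$.

At $(\hat y,I)$, the controller selects an option for every $a$ with $\hat y\odot a\ne0$. The option is an available type or, if $u(a)=0$, "off". The selection leads to a plant vertex that remembers $(\hat y,I)$ and the options. The plant then chooses one of these events $a$ that is not off. It moves to the pair formed by the truncation of $\hat y\odot a$ and the selected region. If there is no such event, it follows a self-loop.

The cost coordinates are $0,1,\dots,n$. Coordinates $1,\dots,n$ evolve as in Section II. Coordinate 0 starts at zero and counts approaching steps. Controller edges and self-loops leave all costs unchanged.

It remains to define the tests. For a box $R=\prod_i[l_i,r_i]$ and $\mu\in[0,1]$, call $R$ *$\mu$-near* if $\mu\hat y(i)\in[l_i,r_i]$ for all $i$ with $r_i>0$. Put
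$$J_\mu(R)=\{i:r_i=0<\mu\hat y(i)\}.$$
Let $c=\inf I$, and let $\bar c$ be the midpoint of $I$. For $X\in\{A,B\}$, the family $\mathcal T_X(\hat y,I)$ consists of the sets $S$ such that:

(T1) $S$ meets $J_{\bar c}(R)$ for every $\bar c$-near box $R$ of $X$;

(T2) $S$ meets $J_c(R)\cup\{0\}$ for every $c$-near box $R$ of $X$.

A plant vertex has the same tests as the pair it remembers. Each trajectory of $G$ induces a play. The intermediate plant vertices do not affect $\operatorname{Rec}$ or $\operatorname{Per}$, so we index this play by the time of the trajectory.

*Lemma 6:* In the play induced by a trajectory, $\operatorname{Per}(\mathcal T_X)$ holds if and only if $\liminf_t\operatorname{dist}(q_t,X)>0$. Likewise, $\operatorname{Rec}(\mathcal T_X)$ holds if and only if $\limsup_t\operatorname{dist}(q_t,X)>0$.

*Proof:* See Appendix I. ∎

We can now state the main result.

*Theorem 3:* Given a max-product fuzzy DES with rational data and a box target, deciding whether a stabilizing FSFC exists is EXPTIME-complete. The same holds for supervisors. If the answer is positive, a computable stabilizing supervisor with rational degrees can be constructed. Hardness holds even when all data are 0 or 1 and the target is a single state.

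*Proof:* See Appendix I. ∎

*Remark 2:* Suppose that the target requires $q(i)=0$ for $i\in F$ and $q(i)>0$ for $i\in K$, where $K\neq\emptyset$. By (1) and (2), a trajectory succeeds exactly when its level has a positive limit, the costs in $F$ diverge, and the costs in $K$ are eventually bounded. Raising all positive enabling degrees to 1 preserves success. Stabilizability then depends only on which entries are 0, which are 1, and which events can be disabled. It is insensitive to the remaining numerical estimates in the model.

Some restriction on the shape of the target is necessary.

*Proposition 1:* Stabilizability of rational max-product systems to the target $\{q:q(1)=q(2)\}$ is undecidable, even when $u(a)=1$ for every event.

*Proof:* See Appendix I. ∎

## VII. CONSTRUCTION OF STATE FEEDBACK

The proof of Theorem 1 uses ordinals and gives no algorithm. For closed targets, the ordinals can be replaced by integers that are found with Theorem 2. Call an FSFC *computable* if an algorithm returns its pattern, with rational degrees, at each rational state. Its trajectories then visit only rational states.

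*Theorem 4:* If a rational max-product system is stabilizable to a finite union $A$ of boxes, then a computable stabilizing FSFC can be constructed from $G$ and $A$.

*Proof:* See Appendix I. ∎

## VIII. CONCLUSION

For box targets, asymptotic stabilization of max-product fuzzy DESs is decidable in exponential time. This holds although the state space is infinite, enabling degrees are real, and finite-state supervisors do not suffice. For all $G_\delta$ targets, state feedback achieves whatever event feedback can.

We have not treated arbitrary Boolean combinations of boxes, or convergence that is uniform over trajectories. When $B\ne\emptyset$, we obtain a computable supervisor but only the existence of an FSFC. We also give no bound on the time needed to evaluate the FSFC of Theorem 4.

## APPENDIX I
## PROOFS

*Proof of Lemma 1:* We remove nodes by transfinite recursion, keeping the remainder closed under ancestors. If some remaining node has no remaining child, remove that node alone.

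Otherwise, if any nodes remain, there are a remaining node $\tau$ and a set $F\in\mathcal F$ such that $\tau$ and all its remaining descendants have states in $F$. If not, list the members of $\mathcal F$ so that each occurs infinitely often. Move alternately to a child and to a node at or below it whose state is outside the next listed member. This gives a branch that leaves every member infinitely often, contrary to the hypothesis. Remove $\tau$ and all its remaining descendants.

Every node is eventually removed. The stage at which it is removed defines a map $\rho$ with both properties. ∎

*Proof of Theorem 1:* Every FSFC is a supervisor, so suppose that a stabilizing supervisor is given. Let $T$ be the countable tree of finite prefixes of its trajectories, with events recorded and idle steps included. Each node carries a state and a pattern. An idle step preserves both.

*Ranks.* Write $[0,1]^n\setminus N=\bigcup_{m\ge1}K_m$ with each $K_m$ closed. A trajectory has no limit point in $K_m$ exactly when it eventually stays in a member of
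$$\mathcal F_m=\big\{\{q:\operatorname{dist}(q,K_m)\ge1/r\}:r\ge1\big\}.$$
Let $\rho_m$ be given by Lemma 1 for $\mathcal F_m$.

Enumerate the distinct states in $T$ as $z_1,z_2,\dots$. For such a state $z$, let $\sigma_m(z)$ be the lexicographically least value of $(\rho_1,\dots,\rho_m)$ on the nodes with state $z$. Let $T_m(z)$ be the set of those nodes that attain it. These sets are nonempty, and $T_1(z)\supseteq T_2(z)\supseteq\cdots$.

*The controller.* Call a step by event $a$ from $q$ *reducing* if its result differs from $q\odot a$ (from $q\circ a$ in the max-min case). In both models, the largest coordinate of the state never increases, and it strictly decreases in a reducing step. Hence a trajectory takes at most one reducing step from any given state.

The *shape* of a node records, for each event, whether it is not enabled, enabled and reducing, or enabled and not reducing. There are finitely many shapes, so for each $k$ some shape occurs in every $T_m(z_k)$. Choose $\tau_k\in T_k(z_k)$ of this shape, and let $f(z_k)$ be its pattern. At states not in $T$, let $f$ assign degree 1 to all events. The trajectories of $f$ visit only states in $T$.

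*Verification.* Fix a trajectory of $f$ and an index $m$. Call a step from $q_t$ to $q_{t+1}$ *good* if some $\tau\in T_m(q_t)$ has a child $\tau'$ with state $q_{t+1}$. Idle and nonreducing steps are good by the choice of shape. Steps from $z_k$ with $k\ge m$ are good because $\tau_k\in T_m(z_k)$. Thus at most $m-1$ steps are not good.

For a good step we have, lexicographically,
$$\sigma_m(q_{t+1})\le(\rho_1,\dots,\rho_m)(\tau')\le(\rho_1,\dots,\rho_m)(\tau)=\sigma_m(q_t).$$
So $\sigma_m(q_t)$ is eventually constant. Let $\xi$ be its last entry. For large $t$, both $\tau$ and $\tau'$ belong to $\rho_m^{-1}(\xi)$. By Lemma 1, the trajectory eventually stays in one member of $\mathcal F_m$. Since $m$ was arbitrary, all its limit points lie in $N$. ∎

*Proof of Lemma 2:* We use two standard results.

- A nondeterministic Büchi automaton with $m$ states has an equivalent deterministic Rabin automaton with $2^{O(m\log m)}$ states and $O(m)$ pairs [19].
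- Consider a game on a graph of size $g$ whose winning condition is a Boolean combination of $b$ conditions of the form "a given set is visited infinitely often". One player has a finite-memory winning strategy, computable in time $(g\cdot b!)^{O(b)}$. This follows by reducing to a parity game with latest appearance records [18], [20].

The legal announcements depend only on the current edge and on which costs are finite. Dishonesty is recognized by a Büchi automaton with $O(n)$ states that guesses a path.

For the remaining conditions, observe that
$$Z_0^H(t)\subseteq Z_1^H(t)\subseteq\cdots\subseteq Z_t^H(t).$$
A deterministic automaton stores the distinct members of this chain, of which there are at most $n+1$, in increasing order. It updates the list by taking images under the announced arcs, appending the new layer, and deleting repetitions. Say that position $r$ is *kept* in a step if the list has at least $r$ entries and the first $r$ have distinct images.

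For fixed $s$, the position of $Z_s^H(t)$ is nonincreasing in $t$. It is therefore eventually constant, and that position is then kept at every step. Conversely, if position $r$ is kept from some time on, then from that time its entries are the sets $Z_s^H(t)$ for one fixed $s$. Hence $\operatorname{Per}^H$, and in the same way $\operatorname{Rec}^{H'}$, is a Boolean combination of $O(n)$ conditions of the required form.

The product of the game graph with these automata has $g=|\mathcal G|\,2^{O(n^2)}$ and $b=O(n)$. ∎

*Proof of Lemma 3:* For a node $z$ in layer $s(z)$ and for $t\ge s(z)$, let $\mu_z(t)$ be the least cost of a descendant of $z$ in layer $t$ of the parent forest. A node counts as its own descendant, and $\mu_z(t)=\infty$ if there is none. This function is nondecreasing in $t$. Define
$$h(t)=\min\Big(\{t\}\cup\big\{\mu_z(t):\ s(z)<t,\ \ s(z)\le\mu_z(t),\ \ \mu_z(t-1)<\mu_z(t)\big\}\Big).$$
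A finite value $c$ can be contributed only by the at most $n(c+1)$ nodes with $s(z)\le c$, and by each of them at most once. So $h$ takes each value finitely often, and $h(t)\to\infty$.

Suppose that $H[h]$ contains an infinite path of infinite weight. Extend it backwards to a branch $\beta$ of the forest starting in layer 0. Its costs tend to infinity.

Two branches that differ in one layer differ in all later layers, so there are at most $n$ infinite branches. We can therefore choose a node $z$ of $\beta$ that lies on no other infinite branch.

We claim that $\mu_z(t)\to\infty$. Otherwise, for some $c$, the descendants of $z$ of cost at most $c$ form an infinite, finitely branching tree. König's lemma then gives an infinite branch through $z$ with bounded costs. It differs from $\beta$, contrary to the choice of $z$.

Also, $\mu_z(t)$ is at most the cost of $\beta$ in layer $t$, and so is finite. Hence there are infinitely many $t$ with $\mu_z(t-1)<\mu_z(t)$ and $s(z)\le\mu_z(t)$. At each of them $h(t)\le\mu_z(t)$, so the arc of $\beta$ entering layer $t$ is not in $H[h]$. This is a contradiction. ∎

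*Proof of Lemma 4:* In case 2), let $K$ be a bound on $h$. In case 1), let $K=0$. The *snapshot* after round $t$ consists of $v_t$, the memory state of the strategy, the set of coordinates with finite cost, and the vector $(\min(x_t(i),K))_i$. There are finitely many snapshots.

Suppose that the paths announced by the winning player have unbounded weight. By the pigeonhole principle, there are times $t_1<t_2$ with equal snapshots and a path of positive weight, announced by that player, from some $(t_1,i)$ to $(t_2,i)$. Repeat rounds $t_1+1,\dots,t_2$ forever, with all their edges and announcements. The result is a legal play that follows the same strategy. In it, the winning player's announcement is not honest.

In case 1) this is already a contradiction. In case 2), extend the labels $\min(x_t(i),K)$ of the original play periodically to the new play. This is possible because the snapshots agree. The labels are bounded by $K$, and along every arc announced by the controller they increase by exactly its weight. So the controller's announcement remains honest and the controller wins, again a contradiction. ∎

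*Proof of Theorem 2:* If all $H$-paths have weight at most $W$, then $Z_s^H(t)\subseteq S_k(t)$ for all $t\ge s$, where $k$ is $W$ plus the largest cost in layer $s$ (or $W$ if that layer is empty). Tests are closed under supersets, so in this case
$$\operatorname{Per}^H\Rightarrow\operatorname{Per}\quad\text{and}\quad\operatorname{Rec}^H\Rightarrow\operatorname{Rec}. \tag{5}$$
The same applies to $H'$.

Suppose first that the controller wins the announcement game. In the limit game it follows its finite-memory strategy, supplying the plant's announcements itself as $H'=H[h]$, with $h$ from Lemma 3. Since $H'$ is honest, $\operatorname{Per}^H(\mathcal V)$ holds and $\operatorname{Rec}^{H'}(\mathcal U)$ fails. Lemma 4 and (5) give $\operatorname{Per}(\mathcal V)$. Since $h(t)\to\infty$, (4) shows that $\operatorname{Rec}(\mathcal U)$ would imply $\operatorname{Rec}^{H'}(\mathcal U)$. So $\operatorname{Rec}(\mathcal U)$ fails, and the controller wins.

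Suppose now that the plant wins the announcement game. It follows its finite-memory strategy, supplying $H=H[h]$ with $h(1)=1$ and
$$h(t+1)=\begin{cases}h(t),&\text{if }S_{h(t)-1}(t)\in\mathcal V(v_t),\\ h(t)+1,&\text{otherwise.}\end{cases}$$
Consider a resulting play. If $\operatorname{Per}(\mathcal V)$ fails, the plant wins it. Otherwise $h$ is eventually equal to a constant $K$, and $S_{K-1}(t)\in\mathcal V(v_t)$ for almost all $t$. Then $H$ is honest, and (4) gives $\operatorname{Per}^H(\mathcal V)$. As the plant wins the announcement game, $\operatorname{Rec}^{H'}(\mathcal U)$ must hold. Lemma 4 and (5) give $\operatorname{Rec}(\mathcal U)$, so the plant wins again.

Both strategies are computable, and the time bound is that of Lemma 2. ∎

*Proof of Lemma 5:* 1) The claim is clear if $e=0$ or $y_t(i)=0$. If $e>0$ and $y_t(i)\le\theta$, the sign is negative. Otherwise $y_t(i)=\hat y_t(i)\in D$, and the ratio $e/y_t(i)$ either exceeds 1 or belongs to $C$.

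2) Let $u(a)>0$ and $c=e/d\in C$. If $c/u(a)\le1$, then $d\,u(a)\ge e>\theta$, so $c/u(a)\in C$. Hence the region $I$ of $\lambda$ determines the sign of $u(a)\lambda-c$ for every $c\in C$. It therefore determines which regions meet $[u(a)\lambda,\lambda]$. This is also true when $u(a)=0$.

Each of these regions can be reached by a nonapproaching step, using $\lambda'=\lambda$ for $I$ itself. An approaching step requires that $I=(c,c')$ be open and that $u(a)<1$. In that case $\lambda'=c+\kappa(\lambda-c)$ gives one, since $\lambda'\ge\kappa\lambda\ge u(a)\lambda$. For rational $\lambda$, all the intervals involved have rational endpoints. ∎

*Proof of Lemma 6:* Let $\lambda=\lim_t\lambda_t$. The levels eventually stay in one region $I$, and we write $c=\inf I$. Say that $k$ *suffices at $t$* if $S_k(t)$ meets $J_\lambda(R)$ for every $\lambda$-near box $R$ of $X$, these notions being evaluated at $\hat y_t$.

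We first show that, for each sufficiently large $k$ and all but finitely many $t$,
$$S_k(t)\in\mathcal T_X(\hat y_t,I)\iff k\text{ suffices at }t. \tag{6}$$

Suppose that there are finitely many approaching steps. Then $\lambda\in I$, and for large $k$ we have $0\in S_k(t)$ at all times. So (T2) holds automatically. By Lemma 5, (T1) says that $k$ suffices.

Suppose instead that there are infinitely many. Then $I$ is open, $\lambda=c$, and for each $k$ we eventually have $0\notin S_k(t)$. So (T2) says that $k$ suffices. A $\bar c$-near box is $\mu$-near for every $\mu\in I$, and hence $c$-near because it is closed. Since also $J_c(R)\subseteq J_{\bar c}(R)$, condition (T2) implies (T1). This proves (6).

Next, the set of numbers $\lambda y_t(i)$ has no accumulation point other than 0. So there is $\eta>0$ such that, for every side $[l,r]$ of a box with $r>0$, each of these numbers lies in $[l,r]$ or at distance at least $\eta$ from it. Truncation does not affect membership in such a side.

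It follows that a box that is not $\lambda$-near has distance at least $\eta$ from $\lambda y_t$. A $\lambda$-near box $R$ has distance
$$\max_{i\in J_\lambda(R)}\lambda y_t(i),$$
which is 0 if $J_\lambda(R)$ is empty. By (2), for any set $P$ of times, $\inf_{t\in P}\operatorname{dist}(\lambda y_t,X)>0$ if and only if a single $k$ suffices at all $t\in P$.

Finally, $q_t-\lambda y_t\to0$. Taking $P$ cofinite gives the statement about $\operatorname{Per}$, and taking $P$ infinite gives the statement about $\operatorname{Rec}$. ∎

*Proof of Theorem 3:* By Theorem 1, it is enough to consider supervisors.

*Upper bound.* Take the game of Section VI with $\mathcal U=\mathcal T_A$ and $\mathcal V=\mathcal T_B$. A supervisor gives a controller strategy, which selects the types of the steps that the supervisor permits. Conversely, a controller strategy gives a supervisor, which realizes each selected type by a rational level $\lambda'$ and uses the degree $\lambda'/\lambda$. It uses degree 0 for "off", and degree 1 for events with zero successor. Lemma 5 justifies both translations.

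In each direction, the plays of the strategy are exactly those induced by the trajectories of the supervisor. By Lemma 6 and (3), the supervisor stabilizes $G$ if and only if the strategy wins.

Let $L$ be the input length. Every input number below 1 is at most $1-2^{-L}$, and $\theta\ge2^{-L-1}$. So a product in $D$ has at most $2^L(L+1)$ factors below 1, drawn from at most $L$ numbers. Thus $|D|$, $|C|$, and the bit lengths of their elements are at most $2^{\mathrm{poly}(L)}$. The game, including its options and test tables, can be built in time $2^{\mathrm{poly}(L)}$. Its dimension is $n+1$. Theorem 2 now gives the exponential bound and a computable strategy.

*Lower bound.* Acceptance by alternating Turing machines in polynomial space is EXPTIME-hard [21]. We may assume that each nonhalting step is determined by a universal bit $b$ followed by an existential bit $b'$.

Use crisp states $(p,c,\phi)$, $\mathit{err}_\phi$, and $\mathit{goal}$. Here $p$ is a tape position, $\phi\in\{*,0,1\}$ is a phase, and $c$ is a cell content, which includes the machine state if the head is present. A configuration in phase $\phi$ is represented by the indicator vector of its triples. The initial state represents the initial configuration in phase $*$. The following transitions have grade 1, and all other entries are 0.

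- For each $b\in\{0,1\}$, an event with $u=1$ changes phase $*$ to phase $b$, on both triples and error states.
- For each position $p$, nonhalting head content $c$, and bits $b,b'$, an event with $u=0$ changes phase $b$ to $*$. It updates the cells as the machine would if cell $p$ contained $c$. It sends $\mathit{err}_b$, all $(p,c',b)$ with $c'\ne c$, and all phase-$b$ triples with a head at another position to $\mathit{err}_*$.
- For each position $p$, accepting head content $c$, and bit $b$, an event with $u=0$ performs the same check. It sends the phase-$b$ triples that pass the check to $\mathit{goal}$.

The target is the unit vector at $\mathit{goal}$, where the system stops. Every reachable state is a zero-one vector times a nonincreasing level, so a trajectory converges to the target only by reaching it. An event that names the head position or content incorrectly creates an error state, and some error state is present ever after. A stabilizing supervisor must therefore answer each universal bit by enabling at least one event, all of them correct, and must force acceptance. Conversely, a strategy forcing acceptance gives such a supervisor. ∎

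*Proof of Proposition 1:* It is undecidable whether two automata weighted over $(\mathbb N\cup\{\infty\},\min,+)$ assign the same value to every word [8]. Given two such automata, replace each weight $k$ by $2^{-k}$ and take their disjoint union. Add output states $1,2$ and a state $*$. The initial fuzzy state has grade 1 at $*$ and the initial weights in the two automata.

Each letter acts on the automata as given, preserves $*$, and clears the outputs. A new event $\#$ preserves $*$, writes the value of automaton $i$ to output $i$, and restarts both automata from $*$. All uncontrollable degrees are 1.

If the automata are equivalent, every reachable state lies in the closed target. If they differ on a word $s$, then the trajectory of $s\#s\#\cdots$ visits one state outside the target infinitely often. ∎

*Proof of Theorem 4:* Effectively enumerate all rational fuzzy states as $z_1,z_2,\dots$, without repetition. Put
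$$F_m^0=A,\qquad F_m^1=\{q\ne z_m:\operatorname{dist}(q,A)\le1/m\}.$$
Attach a counter to each $m\ge1$. At a step from $q$, idle or not, counter $m$ decreases from $b$ to $b-1$ if $q\notin F_m^{\,b\bmod2}$, and is otherwise unchanged. Call $(b_1,\dots,b_m)\in\mathbb N^m$ *feasible at $z$* if some supervisor stabilizes the system started at $z$ and keeps the first $m$ counters, started at these values, nonnegative.

*Feasibility is decidable.* Enlarge $\Theta$ by the coordinates of $z_1,\dots,z_m$ and by the endpoints in $[0,1]$ of the $1/j$-neighborhoods of the boxes, for $j\le m$. By Lemma 5, a vertex then determines membership in each $F_j^0$ and $F_j^1$. Store the counters in the vertices, and add a losing sink for negative values. Theorem 2 decides feasibility and supplies a witness with rational degrees.

*Every feasible tuple has a feasible extension.* Let $(b_1,\dots,b_{m-1})$ be feasible at $z$. Augment the state by these counters and by a flag recording whether the system has stopped. The proof of Theorem 1 applies unchanged to augmented states, because the result of an idle or nonreducing step is still determined by the state and the event. It gives a witness of feasibility whose decisions depend only on the augmented state.

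Under this witness, no trajectory visits both $z_m$ and the complement of $A$ infinitely often. Indeed, the counters and the flag are eventually constant, so such a trajectory would contain a repeatable cycle through a state outside $A$. Since every trajectory converges to $A$, it eventually stays in $F_m^0$ or in $F_m^1$. Thus counter $m$, started at an even value and allowed to become negative, has finitely many decrements on each trajectory.

We now make this number uniformly bounded. Use the game whose vertices store the first $m-1$ counters and the parity of counter $m$. Let $X_b$ be the set of pairs $(v,x)$ of a vertex and a cost vector from which the controller can win with at most $b$ decrements of counter $m$. Since $B=\emptyset$, the condition $\operatorname{Per}(\mathcal T_B)$ always holds, so $X_b$ is upward closed in $x$. By Dickson's lemma, the chain $X_0\subseteq X_1\subseteq\cdots$ satisfies $X_b=X_{b+1}$ for some $b$.

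Suppose that the initial pair is outside $X_b$, and follow the witness above. From any pair outside $X_{b+1}$, some continuation reaches a pair outside $X_b$ immediately after its first decrement. Otherwise, switching strategies at that decrement would put the pair in $X_{b+1}$. Repeating this produces a trajectory with infinitely many decrements, a contradiction. Hence $(b_1,\dots,b_{m-1},2b)$ is feasible at $z$.

*The controller.* For a rational state $z$ from which the system is stabilizable, let $\sigma_m(z)$ be the lexicographically least feasible $m$-tuple. By the extension property, it exists and is a prefix of $\sigma_{m+1}(z)$. It can therefore be computed entry by entry.

If the system is stabilizable from $z_k$, let $f(z_k)$ be the initial pattern of a computed witness for $\sigma_k(z_k)$. At all other states, let $f$ assign degree 1 to every event. Then $f$ is computable.

A trajectory of $f$ has the form $z_{k_0},z_{k_1},\dots$, and the system is stabilizable from each of its states. For $m\le k_t$, apply the decrements of step $t$ to $\sigma_m(z_{k_t})$. The resulting tuple is feasible at $z_{k_{t+1}}$. Hence
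$$\sigma_m(z_{k_{t+1}})\le\sigma_m(z_{k_t})$$
lexicographically, with strict inequality if there is a decrement.

For each finite $m\le\liminf_tk_t$, the tuple is therefore eventually constant and has no further decrements. So the trajectory eventually stays in $F_m^0$ or in $F_m^1$. If $k_t\to\infty$, this holds for all $m$, and $\operatorname{dist}(q_t,A)\to0$. If $\liminf_tk_t=m<\infty$, then $z_m$ occurs infinitely often, so the trajectory eventually stays in $F_m^0=A$. In both cases all its limit points lie in $A$. ∎
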